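\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\rind}{\rho_{\mathrm{ind}}}
\newcommand{\rthr}{\rho_{\mathrm{thr}}}

\title{The Price of a Single Complaint in Metric-Free Individual Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
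We study learning under individual fairness when the only access to the similarity measure is an auditor who inspects a batch of $k$ individuals and names one unfairly treated pair. \citet{BJW} showed that this feedback suffices to compete with the best policy that is fair on \emph{all} pairs. With a known metric, \citet{RY} compete with the best policy that is fair on all but a $\beta$ fraction of pairs, with no loss in $\beta$. We show that this stronger guarantee is unattainable from the auditor's feedback for every $k\ge3$, and we determine the loss. With any amount of data, the smallest fraction of unfair pairs that an equally accurate learner can guarantee is $\Theta(\min\{k\beta,1\})$. We also find a sharp threshold in the number of rounds. For $(\ln k)/k^2\le\beta\ll1/k$, it takes $\exp((\frac12+o(1))\beta k^2)$ rounds to improve on a learner that ignores the auditor, and that many rounds already give the optimal order $k\beta$. The lower bounds hold with two hypotheses, a known distribution, a true metric, and an auditor who picks a violation uniformly at random. The main construction is a dense threshold graph that passes every audit of size $k$ with exactly the same probability as a sparse random graph.
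\end{abstract}

\tableofcontents

\section{Introduction}

Individual fairness \citep{DHPRZ} asks that the predictions given to two people differ by no more than a task-specific distance between them. That distance is hard to write down, so \citet{GJKR} proposed to learn from an auditor who only points out violations. Their auditor lists every violating pair in a batch, and their distance has a parametric form. \citet{BJW} removed both requirements: the distance is arbitrary, and the auditor names one violating pair of her choice. For i.i.d.\ arrivals they still obtain a guarantee in the probably approximately correct and fair (PACF) framework of \citet{RY}. This suggests that one complaint per batch is, apart from rates, as useful as knowing the metric.

The two guarantees, however, have different benchmarks. \citet{BJW} compete with policies that are fair on every pair. In \emph{strong} PACF learning, as defined by \citet{RY}, the benchmark has essentially the same freedom as the learner, and may be unfair on a $\beta$ fraction of pairs. The difference matters when the distance records human judgment. One idiosyncratic pair can disqualify every accurate policy from the first benchmark, while the second is unaffected.

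We determine how far the guarantee of \citet{BJW} extends toward this benchmark. A factor of order $k$ in the fraction of unfair pairs must be lost, however long the learner runs, and no more than this need be lost. In particular, large batches give weaker guarantees than small ones. With $k=2$ nothing is lost. With $k=100$ and a benchmark that is unfair on $5\%$ of pairs, no equally accurate learner can promise fewer than $47\%$ unfair pairs, while $50\%$ can be promised without an auditor.

\subsection{Overview of Model and Results}

In each round the learner deploys a mixture of hypotheses from a finite class $\cF$. Then $k$ labeled individuals are drawn i.i.d., and the auditor names a violating pair if there is one. After $T$ rounds the learner outputs a policy. It must be nearly as accurate as every policy that is unfair on at most a $\beta$ fraction of pairs. Let $\Phi_k(\beta)$ be the smallest fraction of unfair pairs that can then be guaranteed, with no limit on $T$ or on computation. Section~\ref{sec:model} gives the formal definition. Our results are as follows.

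\begin{itemize}
\item \textbf{The Optimal Guarantee with Unlimited Data.}
For all $k\ge2$ and $0<\beta<1/2$,
\[
\frac{\min\{k\beta,2\}}{7}\;\le\;\Phi_k(\beta)\;\le\;\min\Big\{(k-1)\beta,\frac12\Big\}.
\]
Moreover, $\Phi_k(\beta)>\beta$ whenever $k\ge3$. So strong PACF learning of all finite classes is possible exactly when $k=2$. As $k\beta$ grows, $\Phi_k(\beta)$ approaches the trivial value $1/2$ exponentially fast (Corollary~\ref{cor:frontier}).

\item \textbf{A Sharp Threshold in the Number of Rounds.}
Let $k\to\infty$ with $(\ln k)/k^2\le\beta=o(1/k)$, and fix $\cF$. With fewer than $\exp((\frac12-o(1))\beta k^2)$ rounds, the best guarantee can be exactly the trivial $1/2$. With $\exp((\frac12+o(1))\beta k^2)$ rounds it is at most $(1+o(1))k\beta$. In the worst case, further rounds improve this by at most a constant factor (Corollary~\ref{cor:threshold}).

\item \textbf{Stronger Learners and Longer Reports.}
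Suppose the learner may choose arbitrary predictions after seeing the batch, and the auditor lists up to $r$ pairs. The trivial guarantee still cannot be beaten, apart from a term proportional to the excess error, once $\beta\ge C(r+\ln T)/k$ for an absolute constant $C$ (Theorem~\ref{thm:robust}).
\end{itemize}

The loss has a simple remedy. It disappears if the auditor examines pairs in a known order and reports the first violation she meets (Remark~\ref{rem:order}).

\subsection{Related Work}

\textbf{Learning from auditors.}
We use the model of \citet{BJW}, which builds on \citet{GJKR}. \citet{BR} extend it to panels of auditors and one-sided label feedback. \citet{B24} treats monotone aggregation of auditors and improves the regret and violation rates. The comparators in these works draw no complaint in any round. In that case every reported pair is evidence about the comparator, and it is enough to drive the frequency of complaints to zero. For $\beta>0$, the learner must judge how many unfair pairs lie behind the complaints it receives. We know of no earlier lower bound for this task.

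\textbf{PACF learning.}
\citet{RY} prove that, given the metric, classes of bounded Rademacher complexity are strongly PACF learnable. Their polynomial-time algorithms lose a factor in the fraction of unfair pairs, because they use a convex surrogate. The loss that we prove is information-theoretic.

\textbf{Techniques.}
Whether an audit is passed is an independent set query to the graph of violations. Edge estimation from such queries was studied by \citet{Beame} and \citet{CLW}. There the algorithm chooses the sets, while here they are random and have a fixed size.

The closest precedent for our construction is in the theory of quasirandom graphs \citep{CGW}. \citet{ST} construct a graph limit that has the clique densities of a random graph but is far from random. After complementation, our Lemma~\ref{lem:identity} does the same for all complete bipartite graphs on $k$ vertices. The construction is different, and it allows a large change in the edge density.

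Our lower bounds use Le Cam's two-point method. The upper bound combines standard tools: the inequality of \citet{MM}, a case of the Kruskal--Katona theorem, sparsification of mixtures by sampling \citep{SFBL}, and importance weighting \citep{ACFS}.

\section{Model and Preliminaries}\label{sec:model}

Let $\cF$ be a finite class of functions $\cX\to\{0,1\}$ that contains a constant function. A \emph{policy} is a mixture $\pi\in\Delta\cF$, with predictions $\pi(x)=\E_{f\sim\pi}f(x)$. Labeled individuals come from a distribution $\cD$ on $\cX\times\{0,1\}$, and $\err(\pi)=\E|\pi(x)-y|$. Similarity is given by an unknown symmetric function $d:\cX^2\to[0,\infty)$. All functions are assumed measurable.

\begin{definition}[Unfairness and Pass Probability]
For $a\ge0$, a policy $\pi$ has an \emph{$a$-violation} on $(x,x')$ if $|\pi(x)-\pi(x')|>d(x,x')+a$. We write $u_a(\pi)$ for the probability of an $a$-violation on two independent individuals. We write $q_a(\pi)$ for the probability that a batch of $k$ independent individuals contains no $a$-violation.
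\end{definition}

In the terminology of \citet{BJW}, $\pi$ is $(a,\beta)$-fair when $u_a(\pi)\le\beta$.

Fix a batch size $k\ge2$ and a tolerance $\alpha\in(0,1)$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item The learner, who may be randomized, deploys $\pi^t\in\Delta\cF$.
\item A batch of $k$ labeled individuals is drawn from $\cD^k$ and shown to the learner.
\item If $\pi^t$ has an $\alpha$-violation in the batch, the auditor reports one such pair, of her choice. Otherwise she reports \emph{null}.
\end{enumerate}
The learner then outputs a policy $\hat\pi\in\Delta\cF$.

\begin{definition}[$(\beta,\beta')$-Learner]
Fix $\gamma\in(0,\alpha]$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$, and let
\[
\opt_\beta=\inf\{\err(\pi):\pi\in\Delta\cF,\ u_{\alpha-\gamma}(\pi)\le\beta\}.
\]
An algorithm is a \emph{$(\beta,\beta')$-learner} if, for every $\cD$, every $d$ and every auditor, with probability at least $1-\delta$,
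\[
\err(\hat\pi)\le\opt_\beta+\epsilon
\qquad\text{and}\qquad
u_{\alpha+\gamma}(\hat\pi)\le\beta'.
\]
We let $\Phi_k(\beta)$ be the infimum of the $\beta'$ such that, for every $\cF,\alpha,\gamma,\epsilon,\delta$, there is a $(\beta,\beta')$-learner with some finite horizon $T$.
\end{definition}

The slack $\gamma$ favors the learner in both conditions. The generalization results of \citet{BJW} concern the case $\beta=0$. Strong PACF learning asks for $(\beta,\beta')$-learners for every $\beta'>\beta$. At the other extreme, $\beta'=1/2$ needs no fairness feedback.

\begin{observation}\label{obs:trivial}
For every $\beta$, empirical risk minimization over $\cF$ is a $(\beta,1/2)$-learner with $T=O(\epsilon^{-2}\ln(2|\cF|/\delta))$.
\end{observation}
\begin{proof}
The error is linear in $\pi$, so its minimum over $\Delta\cF$ is attained in $\cF$. Accuracy follows from Hoeffding's inequality and a union bound. A binary hypothesis can have a violation only on a pair that it separates. If it predicts $1$ with probability $p$, such pairs have probability $2p(1-p)\le1/2$.
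\end{proof}

\section{Two Graphs That Pass the Same Audits}\label{sec:graphs}

The violations of a binary hypothesis form a bipartite graph between the individuals it accepts and those it rejects. The learner sees how each batch is split between the two sides. In the long run it therefore learns, for every $j+l=k$, the probability that $j$ random left vertices and $l$ random right vertices span no edge. To defeat a learner with unlimited data, we must match all $k-1$ of these numbers exactly, using two graphs of very different density.

Fix $s>0$, and let $\xi$ be Gaussian with mean $0$ and variance $s/2$. For $a,b\in\R$ define
\[
H(a,b)=e^{-sk^2/4}\;\E\Big[\min\big\{e^{k(a-\xi)},\,e^{k(b+\xi)}\big\}\Big].
\]

\begin{definition}[The Two Models]
Both models produce a random bipartite graph on any given left and right vertex sets.
\begin{itemize}
\item In the \emph{independent model}, each left--right pair is an edge independently with probability $\rind=1-e^{-s}$.
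\item In the \emph{threshold model}, each vertex draws an independent score from the exponential distribution of rate $1$. A left vertex of score $a$ and a right vertex of score $b$ are adjacent if and only if $H(a,b)<1$. We write $\rthr$ for the probability of an edge.
\end{itemize}
\end{definition}

\begin{lemma}[Exact Matching]\label{lem:identity}
Let $j,l\ge1$ with $j+l=k$. In both models, the graph on $j$ left and $l$ right vertices has no edge with probability $e^{-sjl}$.
\end{lemma}

\paragraph{High-Level Proof Idea}
For a threshold graph, the probability of no edge is, up to a known factor, a two-sided Laplace transform of the curve that separates edges from non-edges. The transform is evaluated at $\theta=(j-l)/2$. On the line $j+l=k$, our target is $e^{-sk^2/4}e^{s\theta^2}$, a multiple of the Laplace transform of a Gaussian. So we take the curve of the empty graph and convolve it with that Gaussian. The result is $H$.

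\begin{proof}
The claim is immediate for the independent model. For the threshold model, note that $H$ is nondecreasing in each argument. Hence there is no edge if and only if $H(A,B)\ge1$, where $A$ and $B$ are the smallest left and right scores. These are independent exponentials of rates $j$ and $l$.

Since $\E e^{\pm k\xi}=e^{sk^2/4}$, we have $H(a,b)\le\min\{e^{ka},e^{kb}\}$. So the set $\{H\ge1\}\subseteq\R^2$ lies in the nonnegative quadrant, and
\[
\Pr[\text{no edge}]=jl\iint_{\{H\ge1\}}e^{-ja-lb}\,da\,db .
\]
Substitute $a=v+\lambda/2$ and $b=v-\lambda/2$, which preserves area, and put $\theta=(j-l)/2$. Then $ja+lb=kv+\theta\lambda$ and $\min\{a-\xi,b+\xi\}=v-|\lambda-2\xi|/2$. Therefore
\[
H(a,b)=e^{kv}h(\lambda),\qquad\text{where}\quad h(\lambda)=e^{-sk^2/4}\,\E\, e^{-k|\lambda-2\xi|/2}.
\]
For fixed $\lambda$, the integral of $e^{-kv}$ over $\{v:e^{-kv}\le h(\lambda)\}$ is $h(\lambda)/k$. By Tonelli's theorem,
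\begin{align*}
\Pr[\text{no edge}]
&=\frac{jl}{k}\int_\R h(\lambda)e^{-\theta\lambda}\,d\lambda\\
&=\frac{jl}{k}\,e^{-sk^2/4}\;\E\big[e^{-2\theta\xi}\big]\int_\R e^{-k|z|/2-\theta z}\,dz\\
&=\frac{jl}{k}\,e^{-sk^2/4}\,e^{s\theta^2}\Big(\frac1{k/2+\theta}+\frac1{k/2-\theta}\Big).
\end{align*}
Since $k/2+\theta=j$ and $k/2-\theta=l$, this equals $e^{-s(k^2/4-\theta^2)}=e^{-sjl}$.
\end{proof}

For $k\ge3$, the threshold model is nevertheless the denser of the two. At $s=4/k$ its density is above one half, while $\rind<4/k$.

\begin{lemma}[Density Gap]\label{lem:gap}
We have $\rthr\ge1-(1+sk/2)e^{-sk/2}$. If $k\ge3$, then $\rthr>\rind$ for every $s>0$.
\end{lemma}
\begin{proof}
A minimum is at most a geometric mean, so $H(a,b)\le\exp(k(a+b)/2-sk^2/4)$. Thus $a+b<sk/2$ implies an edge. The sum of two independent scores is below $z$ with probability $1-(1+z)e^{-z}$, which proves the first claim.

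Let $g(a)=\Pr_b[H(a,b)\ge1]$ for a random score $b$. For a random score $a$ we have $\E g(a)=1-\rthr$. Lemma~\ref{lem:identity} with $(j,l)=(1,k-1)$ gives $\E[g(a)^{k-1}]=(1-\rind)^{k-1}$.

The function $g$ is not almost surely constant. For $a\le sk/4$, the first paragraph gives $g(a)\le e^{-sk/4}$. As $a\to\infty$, $H(a,b)$ increases to $e^{kb}$, which exceeds $1$ for $b>0$, so $g(a)\to1$. For $k\ge3$, the strict form of Jensen's inequality now gives $(1-\rthr)^{k-1}<(1-\rind)^{k-1}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In Section~\ref{sec:reduction} we turn bipartite graphs into learning instances. Sections~\ref{sec:unlimited} and~\ref{sec:short} apply this reduction to unlimited and limited horizons. Section~\ref{sec:robust} relaxes the protocol.

\subsection{From Graphs to Learning Instances}\label{sec:reduction}

Let $\alpha\in(0,1)$ be arbitrary, put $\kappa=(1-\alpha)/2$, and assume
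\begin{equation}\label{eq:params}
\gamma\le\kappa/2,\qquad\epsilon<\kappa/4,\qquad\delta\le1/4 .
\end{equation}
These conditions do not involve $k$, $\beta$ or $T$.

Let $\cX=\{0,1\}\times[0,1)$. We call the first coordinate of an individual its \emph{side}. Let $f(x)$ be the side of $x$, and let $\cF_0=\{0,f\}$. The policies are then $cf$ for $c\in[0,1]$.

For $\mu\in[1/2,1)$, the distribution $\cD_\mu$ picks side $1$ with probability $\mu$, picks the second coordinate uniformly, and sets $y=f(x)$. Two independent individuals lie on opposite sides with probability $w=2\mu(1-\mu)$. Any $w\in(0,1/2]$ can be obtained.

Divide each side into $n$ equal intervals, called \emph{cells}. Let $G$ be a bipartite graph whose left vertices are the cells of side $1$ and whose right vertices are the cells of side $0$. Write $\dens(G)=|E(G)|/n^2$. Two individuals are \emph{close} if their cells are adjacent in $G$. Set $d_G(x,x)=0$, and for $x\ne x'$ set
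\[
d_G(x,x')=\begin{cases}
\kappa&\text{if they are close},\\
2\kappa&\text{if they are on the same side},\\
3\kappa&\text{otherwise}.
\end{cases}
\]
This is a metric, because the side lengths of a triangle are $\kappa$ times one of $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ and $(2,3,3)$. We have $\kappa+\alpha=1-\kappa$ and $3\kappa+\alpha-\gamma>1$, which gives the following three facts.
\begin{enumerate}
\item[(F1)] If $c>1-\kappa$, the $\alpha$-violations of $cf$ are exactly the close pairs. Otherwise $cf$ has none.
\item[(F2)] We have $\err(f)=0$ and $u_{\alpha-\gamma}(f)=w\,\dens(G)$. So $\opt_\beta=0$ whenever $w\,\dens(G)\le\beta$.
\item[(F3)] If $\err(cf)\le\epsilon$, then $u_{\alpha+\gamma}(cf)=w\,\dens(G)$. Indeed, $\err(cf)=(1-c)\mu$, so $c\ge1-2\epsilon>1-\kappa/2\ge\kappa+\alpha+\gamma$.
\end{enumerate}
The auditor reports a uniformly random violating pair. Besides the two models of Section~\ref{sec:graphs}, we use the \emph{complete model}, in which every left--right pair is an edge.

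\begin{lemma}[Reduction]\label{lem:reduction}
Let each of $\cM_0,\cM_1$ be one of the three models, with edge probabilities $\rho_0,\rho_1$. Let $p_i(j)$ be the probability that $\cM_i$ has no edge on $j$ left and $k-j$ right vertices, and let $J\sim\mathrm{Bin}(k,\mu)$. Suppose that \eqref{eq:params} holds, that $w\rho_0<\beta$, and that
\[
\tau:=T\cdot\E|p_0(J)-p_1(J)|<1/2 .
\]
Then every $T$-round $(\beta,\beta')$-learner for $\cF_0$ has $\beta'\ge w\rho_1$.
\end{lemma}
\begin{proof}
In world $i\in\{0,1\}$, draw $G$ from $\cM_i$ once, and run the learner on $(\cD_\mu,d_G)$. We let $n\to\infty$ with everything else fixed.

Each model is invariant under permutations of either side. Its restriction to a set of vertices is the same model, and its restrictions to disjoint sets of vertices are independent. The last property gives $\mathrm{Var}(\dens(G))\le2/n$. So in world $i$ we have $|\dens(G)-\rho_i|\le n^{-1/4}$ with probability $1-o(1)$.

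\emph{The learner's view.}
Draw all $kT$ individuals in advance. They are independent of $G$. Let $R^t$ be a uniformly random close pair of batch $t$, or null if there is none. By (F1), the report on the policy $cf$ can be taken to be $R^t$ if $c>1-\kappa$, and null otherwise. So $\hat\pi$ is a function of the individuals, of $R^1,\dots,R^T$, and of the learner's coins. This function is the same in both worlds.

With probability at least $1-(kT)^2/n$, all individuals lie in distinct cells. Condition on any such sequence of individuals, and let $J^t$ be the number on side $1$ in batch $t$. Then $R^1,\dots,R^T$ are independent. In world $i$, $R^t$ is null with probability $p_i(J^t)$. Otherwise, by permutation invariance, it is uniform over the opposite-side pairs of the batch. The two laws of $R^t$ therefore have total variation distance $|p_0(J^t)-p_1(J^t)|$. Summing over $t$ and averaging over the individuals, the two laws of $\hat\pi$ have distance at most $\tau+o(1)$.

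\emph{Conclusion.}
In world $0$, (F2) gives $\opt_\beta=0$ with probability $1-o(1)$. So $\err(\hat\pi)\le\epsilon$ with probability at least $3/4-o(1)$. This event depends only on $\hat\pi$, so in world $1$ it has probability at least $3/4-\tau-o(1)$.

In world $1$ we also have $u_{\alpha+\gamma}(\hat\pi)\le\beta'$ with probability at least $3/4$, and $\dens(G)\ge\rho_1-n^{-1/4}$ with probability $1-o(1)$. All three events occur with probability at least $1/2-\tau-o(1)$, which is positive for large $n$. By (F3), $\beta'\ge w(\rho_1-n^{-1/4})$ for all large $n$.
\end{proof}

\subsection{Unlimited Data}\label{sec:unlimited}

\begin{theorem}[Main Lower Bound]\label{thm:main}
Assume \eqref{eq:params}, and let $k\ge2$ and $0<\beta<1/2$. For every $T$, each $T$-round $(\beta,\beta')$-learner for $\cF_0$ satisfies:
\begin{enumerate}
\item $\beta'\ge\frac12\big(1-(1+k\beta)e^{-k\beta}\big)$;
\item $\beta'\ge\min\{k\beta,2\}/7$;
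\item if $k\ge3$, then $\beta'\ge\beta+c_{k,\beta}$, where $c_{k,\beta}>0$ depends only on $k$ and $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cM_0$ be the independent model and $\cM_1$ the threshold model, with the same $s$. Lemma~\ref{lem:identity} gives $p_0(j)=p_1(j)$ for $0<j<k$, and both equal $1$ for $j\in\{0,k\}$. So $\tau=0$ for every $T$. By Lemma~\ref{lem:reduction}, $\beta'\ge w\rthr$ whenever $w\rind<\beta$. We now choose $s$ and $w$, using $\rind<s$ and Lemma~\ref{lem:gap}.

For the first claim, take $w=1/2$ and $s=2\beta$.

For the second, note that $1-3e^{-2}>4/7$ and that $(1+z)e^{-z}$ decreases for $z\ge0$. If $k\beta\ge2$, the first claim gives $\beta'\ge2/7$. Otherwise take $s=4/k$ and $w=k\beta/4<1/2$. Then $w\rind<\beta$ and $w\rthr\ge(k\beta/4)(1-3e^{-2})\ge k\beta/7$.

For the third, choose $s$ with $\rind=2\beta$, so that $\rthr>2\beta$. Any $w<1/2$ close enough to $1/2$ has $w\rind<\beta<w\rthr$.
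\end{proof}

\begin{remark}\label{rem:improper}
The learner may be told $\cD$ in advance. All violations in a round have the same size and occur at distance $\kappa$. So the bound also holds if the auditor reports a largest violation, with random tie-breaking, together with its exact distance.

Nor does it help to output an arbitrary function $\hat\pi:\cX\to[0,1]$. Let $e(x)=|\hat\pi(x)-f(x)|$, and suppose $\E e(x)\le\epsilon$. Every close pair with $e(x)+e(x')<\kappa/2$ is an $(\alpha+\gamma)$-violation. By Markov's inequality, $u_{\alpha+\gamma}(\hat\pi)\ge w\,\dens(G)-4\epsilon/\kappa$. Using this in place of (F3) lowers our bounds on $\beta'$ by only $4\epsilon/\kappa$.
\end{remark}

\subsection{Limited Data}\label{sec:short}

When $\beta k^2$ is large, a sparse graph fails nearly every audit. Until it passes one, it looks like the complete graph.

\begin{theorem}\label{thm:short}
Assume \eqref{eq:params}, and let $0<\beta<1/k$. If
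\[
T<\tfrac12\sqrt{1-k\beta}\;e^{\beta k^2/2},
\]
then every $T$-round $(\beta,\beta')$-learner for $\cF_0$ has $\beta'\ge1/2$.
\end{theorem}
\begin{proof}
Take $\mu=w=1/2$. Let $\cM_0$ be the independent model with $s=2\beta$, and let $\cM_1$ be the complete model. Then $w\rho_0<\beta$, $\rho_1=1$, and $|p_0(j)-p_1(j)|\le e^{-2\beta j(k-j)}$ for all $j$.

Put $V=J-k/2$, so that $J(k-J)=k^2/4-V^2$. Hoeffding's lemma gives $\E e^{zV}\le e^{z^2k/8}$ for all real $z$. With $Z$ an independent standard Gaussian,
\[
\E e^{2\beta V^2}=\E e^{2\sqrt\beta\,ZV}\le\E e^{k\beta Z^2/2}=(1-k\beta)^{-1/2}.
\]
Hence $\tau\le Te^{-\beta k^2/2}(1-k\beta)^{-1/2}<1/2$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\subsection{Stronger Learners and Longer Reports}\label{sec:robust}

The exact matching behind Theorem~\ref{thm:main} uses the protocol of \citet{BJW}, with deployed policies in $\Delta\cF$ and one reported pair. We now relax both features, at the cost of a logarithmic dependence on $T$.

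In the \emph{relaxed protocol}, the learner sees each batch and then assigns it any predictions in $[0,1]^k$. The auditor lists $r\ge1$ violating pairs of her choice, or all of them if there are fewer. The output may be any function $\cX\to[0,1]$.

\begin{theorem}\label{thm:robust}
Let $\alpha\le1/4$, $\delta\le1/4$ and $\beta\le1/2$. Suppose that $\beta(k-2)\ge\max\{2r,\,8\ln(4T)\}$. In the relaxed protocol, every $T$-round $(\beta,\beta')$-learner for $\cF_0$ has $\beta'\ge1/2-8\epsilon$.
\end{theorem}
\begin{proof}
Use $\cD_{1/2}$ and the same $2n$ cells, with $n\to\infty$. Let $N=\lfloor1/(2\beta)\rfloor+1$, so that $1/(2\beta)<N\le1/\beta$. Give each cell an independent uniform color from $\{1,\dots,N\}$. Individuals of the same color are at distance $0$. Individuals of different colors are at distance $1$ in world $0$, and at distance $\alpha$ in world $1$. The auditor lists same-color violations first, in a fixed order.

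In world $0$, $u_{\alpha-\gamma}(f)$ converges in probability to $1/(2N)<\beta$. So $\err(\hat\pi)\le\epsilon$ with probability at least $3/4-o(1)$.

In world $1$, with $e$ as in Remark~\ref{rem:improper}, an opposite-side pair with $e(x)+e(x')<1/4$ has a prediction gap above $3/4\ge2\alpha+\gamma$. By Markov's inequality, $\err(\hat\pi)\le\epsilon$ therefore implies $u_{\alpha+\gamma}(\hat\pi)\ge1/2-8\epsilon$.

Run both worlds with the same individuals, colors and coins. With probability $1-o(1)$ all individuals lie in distinct cells, and we condition on this. Consider a round before which the two runs agree. The reports can differ only if two individuals $x,x'$ have a prediction gap above $2\alpha$ and there are fewer than $r$ same-color violations.

The predictions are independent of the colors in the current batch. Condition on the predictions, fix such $x,x'$, and condition on their colors. Each of the other $k-2$ individuals has a gap above $\alpha$ to one of $x,x'$. It shares that one's color with probability $1/N$, independently of the rest. So the number of same-color violations dominates a binomial variable of mean $(k-2)/N\ge\beta(k-2)\ge2r$. By the Chernoff bound, this number is below $r$ with probability at most $e^{-\beta(k-2)/8}\le1/(4T)$.

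The two outputs thus agree with probability at least $3/4-o(1)$. So in world $1$, the events $\err(\hat\pi)\le\epsilon$ and $u_{\alpha+\gamma}(\hat\pi)\le\beta'$ occur together with probability at least $1/4-o(1)$. This proves the claim.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We match Theorems~\ref{thm:main} and~\ref{thm:short} with a learner that uses only whether each report is null. It selects the most accurate policy among those that pass audits about as often as the benchmark is sure to.

\subsection{Pass Probability and Unfairness}

The next lemma is classical, and we include a proof for completeness. The first bound is a case of the Kruskal--Katona theorem. For even $k$ it is the pairing argument of \citet[Section~5]{BJW}. The second follows from the inequality of \citet{MM}.

\begin{lemma}\label{lem:pass}
Fix $\pi$ and $a\ge0$, and let $u=u_a(\pi)$. Then $q_a(\pi)\le(1-u)^{k/2}$. If $u<1/(k-1)$, then $q_a(\pi)\ge\prod_{i=1}^{k-1}(1-iu)$.
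\end{lemma}
\begin{proof}
Say that two individuals \emph{conflict} if $\pi$ has an $a$-violation on them. Draw $x_1,x_2,\dots$ independently. Let $E_i$ be the event that no two of $x_1,\dots,x_i$ conflict, and let $t_i=\Pr[E_i]$. Then $t_2=1-u$ and $t_k=q_a(\pi)$.

Let $U(x,x')$ indicate the absence of a conflict, and let $g(x)=\E_{x'}U(x,x')$. Two uses of the Cauchy--Schwarz inequality give
\[
t_3\le\E\big[U(x_1,x_2)\sqrt{g(x_1)g(x_2)}\big]\le t_2^{3/2}.
\]
Splitting the batch into disjoint pairs and at most one triple gives $t_k\le t_2^{k/2}$.

For the second bound, let $W_i$ be the probability, given $x_1,\dots,x_i$, that a fresh individual conflicts with one of them. Put $b_i=\E[W_i\mid E_i]=1-t_{i+1}/t_i$, so that $b_1=u$. Let $i\ge2$, and suppose $t_i>0$. An individual who conflicts with the tuple $(x_1,\dots,x_i)$ conflicts with at least $i-1$ of the $i$ tuples obtained by deleting one entry. By symmetry, and then by concavity of $z(1-z)$,
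\[
\frac{i-1}{i}\,b_i\le\E[W_{i-1}\mid E_i]
=\frac{\E[W_{i-1}(1-W_{i-1})\mid E_{i-1}]}{\E[1-W_{i-1}\mid E_{i-1}]}\le b_{i-1}.
\]
By induction, $b_i\le iu<1$ and $t_{i+1}\ge(1-iu)t_i>0$ for all $i\le k-1$.
\end{proof}

\subsection{The Learner}

Let $0\le\beta<1/(k-1)$, and set
\[
q=\prod_{i=1}^{k-1}(1-i\beta),\qquad
\eta=\frac{\epsilon q}{12},\qquad
m=\Big\lceil\frac8{\gamma^2}\ln\frac{10k}{\epsilon\eta}\Big\rceil .
\]
Let $\cP$ be the set of averages of $m$ hypotheses, with repetition allowed. Its size $M$ is at most $\min\{|\cF|^m,(m+1)^{|\cF|}\}$. Set
\[
K=(1+4/\gamma)^k,\qquad
L=\min\{M,\lfloor K/\eta\rfloor\},\qquad
T_0=\Big\lceil\frac{64L}{\epsilon^2q}\ln\frac{6M}{\delta}\Big\rceil .
\]
The \emph{profile} of $\pi$ on a batch $(x_1,\dots,x_k)$ is the vector $(\lfloor4\pi(x_i)/\gamma\rfloor)_{i\le k}$. There are at most $K$ profiles. A list of policies \emph{covers} $\pi$ on a batch if one of its members has the same profile as $\pi$. The first such member is the \emph{representative} of $\pi$ on that batch. The learner has three steps.

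\begin{enumerate}
\item \textbf{Cover.} Collect $T_0$ batches while deploying a constant hypothesis. Start with an empty list $\Lambda$. While some $\pi\in\cP$ is uncovered on more than $\eta T_0$ of these batches, append it to $\Lambda$.
\item \textbf{Audit.} For $T_0$ more rounds, deploy a uniformly random member of $\Lambda$. For each $\pi\in\cP$, set $Y^t(\pi)=|\Lambda|$ if the deployed policy is the representative of $\pi$ on the current batch and the report is null. Otherwise set $Y^t(\pi)=0$.
\item \textbf{Select.} Accept $\pi\in\cP$ if the average of $Y^t(\pi)$ is at least $(1-\epsilon/2)q$. Output an accepted policy of least empirical error on the data of step~1. If none is accepted, output a constant hypothesis.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every finite $\cF$ and $0\le\beta<1/(k-1)$, this algorithm is a $\big(\beta,\,(k-1)\beta+3\epsilon/k\big)$-learner with $T=2T_0$ rounds.
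\end{theorem}

The idea is that some member of $\cP$ is close to the benchmark, so by the second bound of Lemma~\ref{lem:pass} it passes with probability nearly $q$ or more. By the first bound, any policy that passes this often has unfairness at most about $1-q^{2/k}\le(k-1)\beta$. The full proof is in Appendix~\ref{app:upper}.

For fixed $k$ and $\beta$, the number of rounds is polynomial in $\ln|\cF|$, $1/\gamma$, $1/\epsilon$ and $\ln(1/\delta)$. We make no claim of computational efficiency.

\subsection{The Resulting Characterization}

\begin{corollary}\label{cor:frontier}
For all $k\ge2$ and $0<\beta<1/2$,
\[
\max\Big\{\frac{\min\{k\beta,2\}}7,\ \frac{1-(1+k\beta)e^{-k\beta}}2\Big\}
\le\Phi_k(\beta)\le\min\Big\{(k-1)\beta,\frac12\Big\}.
\]
Moreover, $\Phi_k(\beta)>\beta$ if and only if $k\ge3$.
\end{corollary}
\begin{proof}
The lower bounds, including strictness for $k\ge3$, are Theorem~\ref{thm:main}. Observation~\ref{obs:trivial} gives the upper bound $1/2$. If $(k-1)\beta<1/2$, apply Theorem~\ref{thm:upper} with arbitrarily small $\epsilon$.
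\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $\alpha,\gamma,\epsilon,\delta$ satisfying \eqref{eq:params}. Let $k\to\infty$ with $(\ln k)/k^2\le\beta=o(1/k)$.
\begin{enumerate}
\item Every fixed finite class has a $(\beta,(1+o(1))k\beta)$-learner with $T\le\exp((\frac12+o(1))\beta k^2)$.
\item Every $(\beta,\beta')$-learner for $\cF_0$ with $\beta'<1/2$ has $T\ge\exp((\frac12-o(1))\beta k^2)$ and $\beta'\ge k\beta/7$.
\end{enumerate}
\end{corollary}
\begin{proof}
The second part follows from Theorems~\ref{thm:short} and~\ref{thm:main}. For the first, use Theorem~\ref{thm:upper}. Since $k\beta\to0$,
\[
\ln(1/q)=(1+o(1))\sum_{i<k}i\beta=\big(\tfrac12+o(1)\big)\beta k^2 .
\]
Since $\ln k\le\beta k^2$, we have $m=O(\beta k^2)$. So $L\le M\le(m+1)^{|\cF|}=\exp(o(\beta k^2))$, which gives the bound on $T$. Finally, $3\epsilon/k=o(k\beta)$.
\end{proof}

\begin{remark}\label{rem:order}
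Suppose the auditor examines unordered pairs in a fixed order known to the learner, and reports the first violation. Her report then reveals whether the first pair in that order is a violation. Running the learner for $k=2$ on that pair gives $\beta'=\beta+3\epsilon/2$ at every batch size. The same holds for the auditor of \citet{GJKR}, who lists all violations.
\end{remark}

\section{Conclusion and Future Directions}

One complaint per batch is enough to compete with perfectly fair policies. Against approximately fair policies it costs a factor of order $k$, up to the point where the guarantee becomes trivial, and more data does not remove this cost. An auditor who selects violations uniformly at random already causes the loss, while one who follows a known order avoids it.

Three questions remain open. First, our bounds on $\Phi_k(\beta)$ differ by a factor of at most $7$, and we do not know the exact value. Second, for an auditor who lists $r\ge2$ pairs, Theorem~\ref{thm:robust} depends on $\ln T$. We do not know whether a loss of order $k/r$ persists with unlimited data. Third, our hard metrics become more intricate as $T$ grows, which the metric-free model permits. It would be useful to know which restrictions on the metric allow strong PACF learning in a number of rounds polynomial in $k$.

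\appendix
\section{Omitted Details from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{A good candidate exists.}
Choose $\pi^*$ with $u_{\alpha-\gamma}(\pi^*)\le\beta$ and $\err(\pi^*)\le\opt_\beta+\epsilon/4$. By Lemma~\ref{lem:pass}, $q_{\alpha-\gamma}(\pi^*)\ge q$.

Let $\tilde\pi$ be the average of $m$ independent draws from $\pi^*$, and let $B(\tilde\pi)=\Pr_x[|\tilde\pi(x)-\pi^*(x)|>\gamma/4]$. Hoeffding's inequality gives $\E B(\tilde\pi)\le2e^{-m\gamma^2/8}\le\zeta$, where $\zeta=\epsilon\eta/(5k)$. Also $\E\,\err(\tilde\pi)=\err(\pi^*)$. So we can fix $\tilde\pi\in\cP$ with
\[
\err(\tilde\pi)+\frac{\epsilon}{4\zeta}B(\tilde\pi)\le\err(\pi^*)+\frac\epsilon4 .
\]
The right side is at most $5/4$, so $B(\tilde\pi)\le5\zeta/\epsilon=\eta/k$. Hence, with probability at least $1-\eta$, the policies $\tilde\pi$ and $\pi^*$ are within $\gamma/4$ on a whole batch. We conclude that
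\begin{equation}\label{eq:candidate}
\err(\tilde\pi)\le\opt_\beta+\epsilon/2
\qquad\text{and}\qquad
q_{\alpha-\gamma/2}(\tilde\pi)\ge q-\eta .
\end{equation}

\emph{The cover generalizes.}
No policy is appended twice. Each appended policy realizes more than $\eta T_0$ new combinations of a batch and a profile, out of at most $KT_0$. So $1\le|\Lambda|\le L$.

Fix a nonempty subset of $\cP$ of size at most $L$. Fix also a policy in $\cP$ that this subset fails to cover with probability above $2\eta$ on a random batch. By the Chernoff bound, the policy is uncovered on at most $\eta T_0$ of the sampled batches with probability at most $e^{-\eta T_0/4}$. There are at most $M^{L+1}$ choices of subset and policy. Since $\epsilon\le1/2$, we have $\eta T_0/4\ge(L+1)\ln(6M/\delta)$. So, except with probability $\delta/6$, the list $\Lambda$ covers each $\pi\in\cP$ on a fresh batch with probability at least $1-2\eta$.

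By Hoeffding's inequality, all empirical errors in $\cP$ are within $\epsilon/4$ of the true errors, except with probability $2Me^{-T_0\epsilon^2/8}\le\delta/3$. Condition on an outcome of step~1 for which both properties hold.

\emph{The audits separate the candidates.}
For fixed $\pi\in\cP$, the variables $Y^t(\pi)$ are i.i.d.\ and lie in $[0,L]$. Their mean $\nu(\pi)$ is the probability that, on a fresh batch, $\pi$ is covered and its representative has no $\alpha$-violation. Two policies with the same profile have prediction gaps within $\gamma/2$ on every pair of the batch. Therefore
\begin{equation}\label{eq:sandwich}
q_{\alpha-\gamma/2}(\pi)-2\eta\le\nu(\pi)\le q_{\alpha+\gamma/2}(\pi).
\end{equation}
We apply the multiplicative Chernoff bounds in two cases.
\begin{itemize}
\item If $\nu(\pi)\ge(1-\epsilon/4)q$, the acceptance threshold is at most $(1-\epsilon/4)\nu(\pi)$. So $\pi$ is rejected with probability at most $\exp(-T_0\nu(\pi)\epsilon^2/(32L))$.
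\item If $\nu(\pi)\le(1-\epsilon)q$, the threshold is at least $(1+\epsilon/2)(1-\epsilon)q$. So $\pi$ is accepted with probability at most $\exp(-T_0(1-\epsilon)q\epsilon^2/(12L))$.
\end{itemize}
Both bounds are at most $\exp(-T_0q\epsilon^2/(64L))\le\delta/(6M)$. So, except with probability $\delta/6$, neither mistake occurs for any $\pi\in\cP$. The total failure probability is below $\delta$, and we assume that no failure occurs.

\emph{The output.}
By \eqref{eq:candidate} and \eqref{eq:sandwich}, $\nu(\tilde\pi)\ge q-3\eta=(1-\epsilon/4)q$. So $\tilde\pi$ is accepted, and
\[
\err(\hat\pi)\le\err(\tilde\pi)+\epsilon/2\le\opt_\beta+\epsilon .
\]
Concavity of $\ln(1-z)$ gives $\ln(1-i\beta)\ge\frac{i}{k-1}\ln(1-(k-1)\beta)$ for $i\le k-1$. Summing over $i$ gives $q\ge(1-(k-1)\beta)^{k/2}$. Since $\hat\pi$ is accepted, Lemma~\ref{lem:pass} and \eqref{eq:sandwich} yield
\[
\big(1-u_{\alpha+\gamma/2}(\hat\pi)\big)^{k/2}\ge q_{\alpha+\gamma/2}(\hat\pi)\ge\nu(\hat\pi)\ge(1-\epsilon)\big(1-(k-1)\beta\big)^{k/2}.
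\]
Using $\epsilon\le1/2$ in the last step, we obtain
\[
u_{\alpha+\gamma}(\hat\pi)\le u_{\alpha+\gamma/2}(\hat\pi)\le(k-1)\beta+1-(1-\epsilon)^{2/k}\le(k-1)\beta+\frac2k\ln\frac1{1-\epsilon}\le(k-1)\beta+\frac{3\epsilon}{k}.\qedhere
\]
\end{proof}

\end{document}
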